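# The Time Complexity of Causal Reverse AD for Stream Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that unfolds a coinductive stream has a stream of gradients. We study the time needed to produce it *causally*, delivering each gradient before the next input is inspected. Our lower bounds are unconditional. They hold on almost every input, for exact real computation with unlimited memory, free branching and arbitrary locally Lipschitz operations. For programs with analytic primitives, $n$ state variables and $p$ fixed parameters, we prove the following.

- The optimal worst-case overhead over the original program is $\Theta(\min(n,p))$.
- Suppose a program has a reachable, controllable, invertible rest point that is non-resonant or irreducible, and at which the output sees the whole state. Then every sufficiently late gradient costs at least the number of *linear* degrees of freedom of its sensitivity matrix.
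- A dyadic algorithm is optimal up to a factor $O(\log 2n)$ on every dataflow graph without a bottleneck, in the worst case over primitives with one parameter each.
- For almost all weights, the optimal cost for a dense $\tanh$ network with $n$ units is $\Theta(n^3)$ per step after step $n^3$. If gradients may be delayed by $d\le n^{0.31}$ steps, the optimal amortised cost is $n^{3+o(1)}/d$.

## 1. Introduction

Reverse mode automatic differentiation (AD) owes its importance to the *cheap gradient principle*: a gradient costs only a constant multiple of the function being differentiated (Linnainmaa 1976; Baur and Strassen 1983). When AD is extended to a new language feature, one wants to know whether this principle survives.

Lucatelli Nunes and Vákár (2023) extended Combinatory Homomorphic Automatic Differentiation (CHAD; Vákár and Smeding 2022) to inductive and coinductive types. They proved it correct and left its running time open. Smeding and Vákár (2024) then proved the cheap gradient principle for an optimised CHAD, on a language without these types.

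Coinductive types raise a new question. A stream program runs forever and answers each input as it arrives. A derivative that is to be used in the same way must also answer as it goes. In machine learning, this is the problem addressed by real-time recurrent learning (RTRL; Williams and Zipser 1989). For a dense network with $n$ units, a step costs $O(n^2)$, and the best known exact causal gradient algorithms have cost $O(n^3)$ since the early 1990s. We know of no earlier lower bound on the running time of arbitrary algorithms for this problem.

We show that the gap cannot be closed, and we identify its cause. Our contributions are:

- a bound that turns the dimension of a family of backpropagators into a lower bound on time, however much memory is available (§4);
- our main theorem, which bounds this dimension from below by a purely linear invariant, for every analytic program with a suitable rest point (§5);
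- a causal algorithm whose cost is nearly optimal for each dataflow graph without a bottleneck (§6);
- matching or nearly matching bounds for generic dense, sparse and stacked recurrent networks, including a trade-off between time and delay (§7);
- a lower bound for approximate gradients, when backpropagators are linear programs as they are in CHAD (§8).

Section 2 describes the results informally.

## 2. Key ideas

### 2.1 Two ways to differentiate an unfold

Consider a program with parameters $\theta\in\mathbb R^p$, state $x_t\in\mathbb R^n$ and inputs $u_t\in\mathbb R^m$:
$$x_t=F(\theta,x_{t-1},u_t),\qquad y_t=Y(\theta,x_{t-1},u_t)\in\mathbb R .$$
Let one step cost $C$. We want the gradients $g_t=\partial y_t/\partial\theta$.

Forward CHAD turns this unfold into another unfold. The result is causal, but it takes $p$ copies to obtain a gradient. Reverse CHAD turns it into a fold over a finitely supported cotangent, and computing $g_t$ in this way runs $t$ backward steps. Neither method has constant overhead, and no other method does.

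**Theorem A** (Worst-case overhead; Example 4.3 and Theorem 6.1). *Every stream program has a causal gradient algorithm of cost $O(\min(n,p)\,C)$ per step. For all $n$ and $p$, there is a program with $C=O(n+p)$ on which every exact causal algorithm almost surely spends at least $np$ in each step after the $n$-th.*

### 2.2 From dimension to time: a backpropagator has to be read

The past affects $g_{t+1}$ through $x_t$ and the *sensitivity matrix* $J_t=\partial x_t/\partial\theta$. An algorithm may prepare any data structure from the past. Once $u_{t+1}$ arrives, however, it follows one of countably many control paths, and a typical path serves a set of inputs of positive measure. By analyticity, the cells read along that path determine the gradient for *every* value of $u_{t+1}$.

**Insight 1.** *To return one exact gradient, a causal algorithm must read a description of the entire backpropagator.*

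### 2.3 Individual programs: only linear compression is possible

Theorem A uses a program designed to be hard. For a given program, $J_t$ is produced by a highly structured nonlinear recurrence, perhaps driven by a single scalar input. It could conceivably be confined to a curved set of small dimension, such as a set of low-rank tensors.

To exclude this, we study input words that lead from a rest point back to itself. Such a *loop* acts on sensitivity matrices by an affine map. Let $D$ be the least dimension of an affine space of matrices that all small loops preserve.

**Theorem B** (Lower bound for individual programs; Theorem 5.7 and Corollary 5.8). *Suppose an analytic stream program has a regular rest point with full readout that is non-resonant or irreducible (Definitions 4.4, 5.1 and 5.2). Then every exact causal algorithm almost surely spends at least $D$ on each sufficiently late gradient. In the irreducible case, $D=nq$, where $q$ is the number of essential parameters.*

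A parameter direction is inessential if, to first order, it merely changes coordinates on the state space.

**Insight 2.** *Under these hypotheses, the reachable sensitivities have at least the dimension that their linear relations allow. A lower bound against all algorithms therefore reduces to a check of linear independence.*

### 2.4 Matching the lower bound

Let $M$ count the pairs consisting of an operation of the step program and a state variable that it can eventually influence. Thus $M\le nC$.

**Insight 3.** *Multiplying sparse Jacobians can be expensive, but recomputing them row by row in reverse mode costs only $O(M)$ per step covered. We can afford to do this at every dyadic time scale.*

**Theorem C** (Near-optimality for each dataflow graph; Theorems 6.2 and 6.3). *Every stream program has a causal gradient algorithm of amortised cost $O(C+M\log 2n)$. Every dataflow graph without a bottleneck has an interpretation, with one parameter per operation, on which every exact causal algorithm almost surely spends at least $M$ on each sufficiently late gradient.*

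### 2.5 What does this mean for recurrent networks?

**Theorem D** (Dense networks; Theorem 7.1). *For almost all weights of a dense $\tanh$ network with $n\ge2$ units, one input and one output, the optimal cost of exact causal gradients is $\Theta(n^3)$ per step after step $n^3$. With delay $d\le n^{0.31}$, the optimal amortised cost is $n^{3+o(1)}/d$.*

## 3. Background: stream programs and machines

### 3.1 Stream programs

A *step program* is a finite acyclic graph. Its sources are the coordinates of $\theta\in\mathbb R^p$, $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Each other node is a *call*, which applies a primitive to its predecessors. Primitives are real analytic functions $\mathbb R^k\to\mathbb R$ of bounded arity, whose values and partial derivatives are available at constant cost. Constants in $O(-)$ may depend on the arity bound.

There are $n$ distinct calls $o_1,\dots,o_n$ without successors, which define $F(\theta,x,u)$. One node defines $Y(\theta,x,u)$. The *size* $C$ is the number of nodes, so $C\ge n+p+m$.

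Given an initial state $x_0$, the corresponding *stream program* is, in the language of Lucatelli Nunes and Vákár,
$$\begin{aligned}&\mathbf{gen\ from}\ \langle\theta,x_0,us\rangle\ \mathbf{with}\ \langle\theta,x,us\rangle\to\\&\qquad\mathbf{let}\ \langle u,us'\rangle=\mathbf{unroll}\ us\ \mathbf{in}\ \langle Y(\theta,x,u),\langle\theta,F(\theta,x,u),us'\rangle\rangle .\end{aligned}$$

We fix $\theta$ and write $f(x,u)=F(\theta,x,u)$, $A=\partial_xF$ and $B=\partial_\theta F$. Gradients are row vectors. The chain rule gives
$$J_0=0,\qquad J_t=AJ_{t-1}+B,\qquad g_t=\partial_\theta Y+\partial_xY\,J_{t-1},\tag{1}$$
with all derivatives evaluated at $(\theta,x_{t-1},u_t)$.

### 3.2 Machines

A *machine* has an unlimited supply of write-once real cells. Each instruction does one of the following:

- *reads* the next input $u_t$ into fresh cells;
- *applies* a locally Lipschitz real function, defined on an open subset of $\mathbb R^k$, to $k$ cells and stores the result, at cost $k+1$;
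- *tests* a cell with a Borel map from $\mathbb R$ to a countable set, at no cost;
- *emits* a cell, at cost $1$.

The next instruction is an arbitrary function of the *trace*, the list of earlier instructions and test outcomes. There are countably many finite traces, and the inputs following a given trace form a Borel set. A machine may depend on the program and on $\theta$. The model includes real RAMs with comparisons, floor and indirect addressing, and so also strict and lazy functional programs.

A machine *computes the gradients with delay* $d\ge1$ if, on almost every input stream, it emits $g_1,g_2,\dots$ exactly and in order, emitting $g_t$ after reading $u_t$ and before reading $u_{t+d}$. It is *causal* if $d=1$. "Almost every" refers to independent Gaussian inputs, which on finite prefixes have the same null sets as Lebesgue measure.

*Round $t$* lasts from the reading of $u_t$ to the reading of $u_{t+1}$. The *amortised cost* is the limit superior of the average cost of the first $t$ rounds.

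### 3.3 Standard facts

**(F1)** The zero set of a non-zero analytic function on $\mathbb R^k$ is null. In particular, an analytic map on $\mathbb R^k$ has its maximal rank almost everywhere.

**(F2)** If $s<\delta$, a locally Lipschitz image in $\mathbb R^\delta$ of an open subset of $\mathbb R^s$ is null. The preimage of a null set under a submersion is null.

**(F3)** Let $\mathfrak l\subseteq\mathfrak{gl}_n(\mathbb R)$ be a Lie algebra. Suppose that $\mathbb R^n$ is a semisimple $\mathfrak l$-module and that no non-zero vector is annihilated by all of $\mathfrak l$. Then every linear $c:\mathfrak l\to\mathbb R^n$ with $c([a,a'])=a\,c(a')-a'c(a)$ has the form $c(a)=-a\xi$. Indeed, $\mathfrak l$ is reductive (Bourbaki, Ch. I, §6.4), so Theorem 10 of Hochschild and Serre (1953) gives $H^1(\mathfrak l,\mathbb R^n)=0$.

**(F4)** Let $\mathrm{MM}(d,n)\ge n^2$ be the cost of multiplying a $d\times n$ matrix by an $n\times n$ matrix. Then $\mathrm{MM}(d,n)=n^{2+o(1)}$ for $d\le n^{0.31}$ (Le Gall and Urrutia 2018, together with the symmetry of the exponent in the three dimensions). Also, $\mathrm{MM}(n,n)=O(n^{2.38})$ (Coppersmith and Winograd 1990).

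**(F5)** For $r\ge k\ge2$, any $r$ real polynomials of degree at most $e$ in $k$ variables realise at most $(50er/k)^k$ sign patterns in $\{-,0,+\}^r$ (Matoušek 2002, Theorem 6.2.1).

## 4. Response dimension as a lower bound on time

### 4.1 The basic bound

For a *history* $h=(u_1,\dots,u_t)$ and a further input $u$, write $g(h,u)$ for the resulting gradient $g_{t+1}$.

**Definition 4.1** (Response dimension). The *response dimension* $\delta_t$ is the maximal rank of
$$\Theta_{\vec u}:h\mapsto\big(g(h,u^1),\dots,g(h,u^k)\big),$$
over all finite lists $\vec u=(u^1,\dots,u^k)$ and all histories of length $t$.

**Theorem 4.2** (Dimension bounds time). *If a machine computes the gradients with delay $d$, then almost surely rounds $t+1,\dots,t+d$ together cost at least $\delta_t$.*

*Proof.* Call a cell *old* if it is written before $u_{t+1}$ is read. Consider the apply and emit instructions from that reading until $g_{t+1}$ has been emitted. They lie in the stated rounds. We show that they almost surely use at least $\delta=\delta_t$ distinct old cells.

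Suppose not, and write $u'=(u_{t+2},\dots,u_{t+d})$. Since there are countably many traces, there is a Borel set of triples $(h,u,u')$ of positive measure on which the machine follows one trace, uses $s<\delta$ old cells, and emits the correct gradient. On this set,
$$g(h,u)=\Psi(z(h),u,u').\tag{2}$$
Here $z(h)\in\mathbb R^s$ lists the contents of those old cells. The map $\Psi$ is the composite of the functions applied, so it is locally Lipschitz on an open set. By Fubini's theorem, we can fix $u'$ so that (2) holds on a Borel set $Z$ of pairs $(h,u)$ of positive measure.

Choose $k$ and a $\delta\times\delta$ minor of $\partial_h\Theta_{\vec u}$ that is not identically zero as a function of $(h,\vec u)$. The set
$$\{(h,\vec u):(h,u^j)\in Z\text{ for }j=1,\dots,k\}$$
has measure $\int|Z_h|^k\,dh>0$, where $|Z_h|$ is the measure of the slice at $h$. By (F1) and Fubini's theorem, we can fix $\vec u$ and a set $H$ of histories of positive measure on which the minor is non-zero and all $(h,u^j)$ lie in $Z$.

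Let $\pi$ project onto the rows of the minor. Then $\pi\Theta_{\vec u}$ is a submersion near $H$, so $\pi\Theta_{\vec u}(H)\subseteq\mathbb R^\delta$ is not null, by (F2). By (2), this set lies in the image of
$$z\mapsto\pi\big(\Psi(z,u^1,u'),\dots,\Psi(z,u^k,u')\big).$$
That image is null by (F2), since $s<\delta$. This is a contradiction. ∎

**Example 4.3** (Delay line). Let $u_t=(a_t,c_t)\in\mathbb R^p\times\mathbb R^n$, and put
$$x_t=(\theta\cdot a_t,\;x_{t-1,1},\dots,x_{t-1,n-1}),\qquad y_t=c_t\cdot x_{t-1}.$$
Here $C=O(n+p)$. For $t\ge n$, the rows of $J_t$ are $a_t,\dots,a_{t-n+1}$, and $g_{t+1}=c_{t+1}J_t$. Letting $c_{t+1}$ range over the unit vectors gives $\delta_t\ge np$. Every causal machine therefore has overhead $\Omega(np/(n+p))=\Omega(\min(n,p))$.

### 4.2 Reachable sensitivities

Let $E_t$ be the analytic map $h\mapsto(x_t,J_t)$, and let $\rho_t$ be its maximal rank.

**Definition 4.4** (Full readout). A state $x$ has *full readout* if the covectors $\partial_xY(\theta,x,u)$, for $u\in\mathbb R^m$, span $(\mathbb R^n)^*$.

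This holds, for instance, when the input supplies a cotangent $c$ and $Y=c\cdot x$. It can also hold with a single scalar input, as we shall see in §7.1.

**Lemma 4.5.** *If some history of length $t$ leads to a state with full readout, then $\delta_t\ge\rho_t-n$.*

*Proof.* Choose $u^1,\dots,u^n$ such that the matrix $O(x)$ with rows $\partial_xY(\theta,x,u^j)$ is invertible at that state. By (F1), there is a history at which $O(x_t)$ is invertible and $E_t$ has rank $\rho_t$. On the kernel of $dx_t$, the map $dJ_t$ has rank at least $\rho_t-n$. On the same kernel, (1) gives $d\Theta_{\vec u}=O(x_t)\,dJ_t$. ∎

**Lemma 4.6** (No stalling). *If $f(x_0,0)=x_0$ and $B(x_0,0)=0$, then $\rho_t\ge\min(t,\sup_s\rho_s)$.*

*Proof.* The hypothesis gives $E_{t+1}(0,h)=E_t(h)$, so $\rho_t$ is non-decreasing. It suffices to show that $\rho_{t+1}=\rho_t$ implies $\rho_{t+2}=\rho_{t+1}$.

Take $h$ at which $E_t$ has rank $\rho_t$. Near $(0,h)$, the map $E_{t+1}$ then has constant rank $\rho_t$, so locally its image is a manifold of that dimension. The map $E_t$ is a submersion into this manifold at $h$, and so has a local section. Hence $E_{t+1}=E_t\circ\phi$ near $(0,h)$, for an analytic map $\phi$.

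The pair $(x_t,J_t)$ and the next input determine $(x_{t+1},J_{t+1})$. Therefore $E_{t+2}(h',u)=E_{t+1}(\phi(h'),u)$ on a non-empty open set. By (F1), $\rho_{t+2}\le\rho_{t+1}$. ∎

## 5. Holonomy of stream programs

### 5.1 Rest points and loops

**Definition 5.1** (Regular rest point). A pair $(x_*,u_*)$ with $f(x_*,u_*)=x_*$ is a *regular rest point* if:

1. some input word leads from $x_0$ to $x_*$;
2. $A_*=A(x_*,u_*)$ is invertible;
3. the columns of $A_*^k\,\partial_uf(x_*,u_*)$, for $0\le k<n$, span $\mathbb R^n$.

The third condition is Kalman's controllability condition. We translate coordinates so that $(x_*,u_*)=(0,0)$.

A *loop* is an input word $w$, possibly empty, that leads from $0$ to $0$. It is an *$\varepsilon$-loop* if all its inputs and states have norm less than $\varepsilon$. By (1), a loop acts on sensitivity matrices by an affine map $J\mapsto a_wJ+b_w$.

**Definition 5.2** (Linear dimension). The *linear dimension* $D$ of the rest point is the least dimension of a non-empty affine subspace of $\mathbb R^{n\times p}$ that, for some $\varepsilon>0$, all $\varepsilon$-loops map into itself. The rest point is

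- *non-resonant* if $\mu_i\mu_j\ne\mu_k$ for all complex eigenvalues $\mu_i,\mu_j,\mu_k$ of $A_*$, with repetitions allowed;
- *irreducible* if $n\ge2$ and, for every $\varepsilon>0$, the matrices $a_w$ of the $\varepsilon$-loops span $\mathbb R^{n\times n}$.

By Burnside's theorem, the spanning condition says that the $a_w$ have no common non-trivial invariant subspace in $\mathbb C^n$. Non-resonance excludes only a hypersurface of matrices $A_*$, and it allows triangular and diagonal recurrences.

For the rest of §5, we fix a regular rest point.

### 5.2 Generating the small loops

We use the notation
$$[a|b]=\begin{pmatrix}a&b\\0&I_p\end{pmatrix},\qquad(a|b)=\begin{pmatrix}a&b\\0&0\end{pmatrix}.$$
The matrices $[a|b]$ with $a$ invertible form a group, acting on $\mathbb R^{n\times p}$ by $J\mapsto aJ+b$. The matrices $(a|b)$ form its Lie algebra. In both cases, we call $a$ the *linear part*. We write $\mathrm{Ad}_sX=sXs^{-1}$.

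Put $T(x,u)=[A(x,u)|B(x,u)]$. For a word $w$ run from the state $x$, let $f_w(x)$ be the final state. Let $T_w(x)$ be the product of the matrices $T$ along the run, with later steps on the left.

On words of length $n$, the derivative of $f_w(x)$ in $w$ is surjective at $(x,w)=(0,0)$, by controllability. The implicit function theorem gives words $\mathrm{go}(x)$ and $\mathrm{back}(x)$ of length $n$, analytic in $x$ near $0$ and zero at $x=0$, such that
$$f_{\mathrm{go}(x)}(0)=x,\qquad f_{\mathrm{back}(x)}(x)=0.$$

Consider three families of loops, indexed by $\omega=(x,u)$ in an open ball $\Omega$ around $0$:
$$\ell_0=0,\qquad\ell_1=\mathrm{go}(x)\,\mathrm{back}(x),\qquad\ell_2=\mathrm{go}(x)\;u\;\mathrm{back}(f(x,u)).$$
Here $\ell_0$ is the one-letter idle word. We take $\Omega$ small enough that these loops are defined and $A$ is invertible along them. Let $\lambda_i(\omega)=T_{\ell_i(\omega)}(0)$, and let $S$ be the monoid generated by all these matrices. The family $\lambda_0$ is constant, and each $\lambda_i(0)$ is a power of $\lambda_0$.

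**Lemma 5.3.** *There is $\varepsilon>0$ such that $T_w(0)$ lies in the group generated by $S$ for every $\varepsilon$-loop $w$.*

*Proof.* Put $G(x)=T_{\mathrm{go}(x)}(0)$, $G'(x)=T_{\mathrm{back}(x)}(x)$ and $x'=f(x,u)$. For small $(x,u)$, we have $\lambda_1(x',0)=G'(x')G(x')$ and $\lambda_2(x,u)=G'(x')T(x,u)G(x)$. Hence
$$T(x,u)\,G(x)=G(x')\,\lambda_1(x',0)^{-1}\lambda_2(x,u).\tag{3}$$
Applying (3) along a small loop gives $T_w(0)G(0)=G(0)\gamma$, with $\gamma$ in the group generated by $S$. Finally, $G(0)=\lambda_0^n$. ∎

An invertible affine map that sends a finite-dimensional affine subspace into itself sends it onto itself. So any linear or affine subspace preserved by $S$ is preserved by the inverses too, and hence by all small loops.

### 5.3 The holonomy algebra

A *marked product* $\pi$ consists of a map
$$\Pi(\omega_1,\dots,\omega_k)=\lambda_{i_k}(\omega_k)\cdots\lambda_{i_1}(\omega_1),\qquad k\ge0,$$
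and a point $\omega\in\Omega^k$. Its value is $|\pi|=\Pi(\omega)\in S$. Let $\mathfrak h(\pi)$ be the image of the linear map $\zeta\mapsto(d\Pi(\omega)\zeta)\,|\pi|^{-1}$. Marked products can be multiplied, using disjoint variables. The product rule gives
$$\mathfrak h(\pi\pi')=\mathfrak h(\pi)+\mathrm{Ad}_{|\pi|}\mathfrak h(\pi').\tag{4}$$

Choose $\pi_*=(\Pi_*,\omega_*)$ for which $\mathfrak h=\mathfrak h(\pi_*)$ has maximal dimension, and put
$$N=\{b\in\mathbb R^{n\times p}:(0|b)\in\mathfrak h\}.$$

**Lemma 5.4.** *The space $\mathfrak h$ is a Lie algebra. It contains every $\mathfrak h(\pi)$, and $\mathrm{Ad}_s\mathfrak h=\mathfrak h$ for all $s\in S$. Moreover, $aN=N$ whenever $[a|b]\in S$.*

*Proof.* Let $s_*=|\pi_*|$. By (4),
$$\mathfrak h(\pi_*\pi\pi_*)=\mathfrak h+\mathrm{Ad}_{s_*}\mathfrak h(\pi)+\mathrm{Ad}_{s_*}\mathrm{Ad}_{|\pi|}\mathfrak h .$$
By maximality, this space equals $\mathfrak h$. Taking $\pi$ empty gives $\mathrm{Ad}_{s_*}\mathfrak h=\mathfrak h$. For general $\pi$, we then obtain $\mathfrak h(\pi)\subseteq\mathfrak h$ and $\mathrm{Ad}_{|\pi|}\mathfrak h=\mathfrak h$.

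For $X'\in\mathfrak h$, the element $\mathrm{Ad}_{\Pi_*(\omega)s_*^{-1}}X'$ therefore lies in $\mathfrak h$ for all $\omega$. Differentiating at $\omega_*$ gives $[X,X']\in\mathfrak h$ for all $X\in\mathfrak h$.

The last claim follows from $\mathrm{Ad}_{[a|b]}(0|b')=(0|ab')$. ∎

Every direction in $N$ is realised by varying the input stream.

**Lemma 5.5.** *For all sufficiently large $t$, we have $\rho_t\ge n+\dim N$.*

*Proof.* Consider histories made of three parts: a fixed word leading from $x_0$ to $0$, the loops of $\Pi_*$ with variable $\omega$, and a variable word $w'$ of any fixed length $k\ge n$. Differentiate $E_t$ at $\omega=\omega_*$ and $w'=0$.

For $b\in N$, some variation $\zeta$ of $\omega$ satisfies $d\Pi_*\zeta=(0|b)s_*=(0|b)$. It leaves $x_t$ fixed and varies $J_t$ by $A_*^kb$. This gives $\dim N$ independent directions with $dx_t=0$. Variations of $w'$ give every value of $dx_t$, by controllability. ∎

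### 5.4 Splitting off the translations

It remains to show that $N$ is large. This is where we use non-resonance or irreducibility.

**Proposition 5.6** (Splitting). *If the rest point is non-resonant or irreducible, then $S$ preserves some coset $J_*+N$. Consequently, $\rho_t\ge n+D$ for all sufficiently large $t$.*

*Proof.* An invariant coset gives $\dim N\ge D$ by Lemma 5.3, and then Lemma 5.5 gives the second claim. We construct the coset in each case.

*The non-resonant case.* The number $1$ is not an eigenvalue of $A_*$, so $\lambda_0$ has a fixed point $J_*$. Conjugating everything by the translation $[I|J_*]$ does not change $N$. We may therefore assume that $J_*=0$ and $\lambda_0=[A_*|0]$. Then
$$\mathrm{Ad}_{\lambda_0}(a|b)=(A_*aA_*^{-1}\,|\,A_*b).$$
The eigenvalues on the first summand are the quotients $\mu_k/\mu_j$. Those on the second are the $\mu_i$. These sets are disjoint, so the projection $(a|b)\mapsto(0|b)$ is a real polynomial in $\mathrm{Ad}_{\lambda_0}$. By Lemma 5.4,
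$$(a|b)\in\mathfrak h\quad\Longrightarrow\quad b\in N.\tag{5}$$

Fix $i$ and $\omega\in\Omega$, and write $\lambda_i(\tau\omega)=[a(\tau)|b(\tau)]$ for $0\le\tau\le1$. By Lemma 5.4, there is $(a'(\tau)|b'(\tau))\in\mathfrak h$ with $\dot a=a'a$ and $\dot b=a'b+b'$. By (5) and Lemma 5.4,
$$\frac{d}{d\tau}\big(a^{-1}b\big)=a^{-1}b'\in N .$$
Since $\lambda_i(0)$ is a power of $\lambda_0$, we have $b(0)=0$. Hence $b(1)\in a(1)N=N$. So every generator of $S$ preserves $N=J_*+N$.

*The irreducible case.* By Lemma 5.3, a subspace of $\mathbb R^n$ or of $\mathbb R^{n\times p}$ that is stable under the linear parts of $S$ is stable under left multiplication by all matrices. This applies to $N$. Hence $Q=\mathbb R^{n\times p}/N$ is a module over $\mathbb R^{n\times n}$, and so is a direct sum of copies of $\mathbb R^n$.

Let $\mathfrak l$ be the Lie algebra of linear parts of $\mathfrak h$. It is non-zero. Otherwise, the linear part of each $\lambda_i$ would be constant on $\Omega$ and hence a power of $A_*$. The matrices $a_w$ of small loops would then commute, contradicting irreducibility.

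The linear parts of $S$ normalise $\mathfrak l$. They therefore preserve both the sum of the simple $\mathfrak l$-submodules of $\mathbb R^n$ and the common kernel of $\mathfrak l$. The first is non-zero, so it is $\mathbb R^n$. The second is proper, so it is $0$. Thus (F3) applies.

For $(a|b)\in\mathfrak h$, the class $c(a)=b+N$ depends only on $a$. The formula
$$[(a|b),(a'|b')]=([a,a']\,|\,ab'-a'b)$$
shows that $c([a,a'])=a\,c(a')-a'c(a)$. Applying (F3) to each summand of $Q$ gives $J_*$ such that
$$aJ_*+b\in N\quad\text{for all }(a|b)\in\mathfrak h.\tag{6}$$
The coset $J_*+N$ is uniquely determined by (6), because the common kernel of $\mathfrak l$ in $Q$ is zero.

For $X=(a|b)$, write $X(J)=aJ+b$. If $s\in S$ has linear part $a_s$, then $(\mathrm{Ad}_sX)(s\cdot J)=a_sX(J)$. By Lemma 5.4, $s\cdot J_*$ therefore also satisfies (6). By uniqueness, $s$ preserves $J_*+N$. ∎

### 5.5 The lower bound

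**Theorem 5.7** (Linear dimension bounds time). *Let a stream program have a regular rest point with full readout that is non-resonant or irreducible. There is $t_0$, depending only on the program and $\theta$, with the following property. For every machine that computes the gradients with delay $d$, almost surely any $d$ consecutive rounds after round $t_0$ cost at least $D$.*

*Proof.* For all large $t$, some history of length $t$ leads to the rest point. Lemma 4.5 and Proposition 5.6 give $\delta_t\ge D$. Now apply Theorem 4.2. ∎

Call $v\in\mathbb R^p$ *inessential* if there is $\xi\in\mathbb R^n$ such that $a_w\xi+b_wv=\xi$ for all sufficiently small loops $w$. These directions form a subspace $K$. We call $q=p-\dim K$ the number of *essential parameters*.

To interpret this, define $\xi(x)$ by $\binom{\xi(x)}{v}=G(x)\binom{\xi}{v}$. Near the rest point, (3) becomes
$$\xi(f(x,u))=A(x,u)\,\xi(x)+B(x,u)\,v.$$
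So, to first order, moving $\theta$ along $v$ conjugates the step function by the flow of the vector field $\xi(x)$.

**Corollary 5.8** (Irreducible programs). *At an irreducible regular rest point, $D=nq$. If the rest point also has full readout and $C=O(q)$, then the optimal cost of a sufficiently late round of a causal machine is $\Theta(nC)$.*

*Proof.* Let $J'+N'$ be preserved by all small loops. Then $N'$ is stable under the $a_w$, and so under left multiplication by all matrices. It therefore consists of all matrices whose rows lie in some subspace $U$. If $U$ annihilates $v$, then $\xi=J'v$ shows that $v$ is inessential. So $\dim U\ge q$ and $\dim N'\ge nq$.

Conversely, choose $J'$ sending each vector of a basis of $K$ to a corresponding $\xi$. Then $J'+\{b:bK=0\}$ is preserved by all small loops and has dimension $nq$.

The last claim follows from Theorem 5.7 and Theorem 6.1 below. ∎

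## 6. Causal AD algorithms

Our algorithms record the partial derivatives of the calls of recent steps on a tape. Pulling a covector back through one recorded step, while accumulating its contribution to the gradient, costs $O(C)$. The algorithms never test a real number.

### 6.1 Rolling checkpoints

The following is a worst-case version of the hybrid method of Schmidhuber (1992) and Williams and Zipser (1995).

**Theorem 6.1.** *Every stream program has a causal machine of cost $O(\min(n,p)\,C)$ in every round.*

*Proof.* Propagating $p$ tangents forward costs $O(pC)$ per round.

For the bound $O(nC)$, write $t=jn+i$ with $1\le i\le n$, and let $r=\max(0,(j-1)n)$. In round $t$, the machine holds $J_r$ and the tape since time $r$. It obtains $g_t$ by pulling a covector back through at most $2n$ steps and then multiplying by $J_r$. This costs $O(nC+np)=O(nC)$. In the same way, it computes row $i$ of $J_{jn}$. After round $(j+1)n$, that matrix is complete and replaces $J_r$. ∎

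### 6.2 Dyadic backpropagation

Unroll the step program, joining $o_j$ in each copy to $x_j$ in the next. A node $v$ *influences* $i$ if there is a path, possibly empty, from a copy of $v$ to a copy of $o_i$. Let $R(v)$ be the set of such $i$, and put
$$M=\sum_{\text{calls }v}|R(v)|.$$
We have $n\le M\le nC$.

**Theorem 6.2.** *Every stream program has a causal machine whose first $t$ rounds cost $O\big(t\,(C+M\log2n)\big)$.*

*Proof.* Let $C_i$ be the number of nodes that influence $i$. A source influences $i$ only through a call that reads it, and arities are bounded. Hence $\sum_iC_i=O(M)$.

For times $r<s$, the recurrence (1) gives $J_s=\Phi_{r,s}J_r+\Gamma_{r,s}$. We call $(\Phi_{r,s},\Gamma_{r,s})$ the *block* of the interval $(r,s]$. Its $i$-th row is obtained by pulling the $i$-th unit covector back from time $s$ to time $r$, visiting only nodes that influence $i$. This costs $O((s-r)C_i)$, and the row has at most $C_i$ entries that can be non-zero. So a block can be computed at cost $O((s-r)M)$, and a covector can be pulled back through it at cost $O(M)$.

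Let $L$ be the least power of two with $L\ge n$. At the end of round $s$, let $2^j$ be the largest power of two that divides $s$ and is at most $L$. The machine computes the block of $(s-2^j,s]$ from the tape. If $2^j=L$, it also computes the checkpoint
$$J_s=\Phi_{s-L,s}J_{s-L}+\Gamma_{s-L,s}.$$

Entry $(i,k)$ of $\Phi_{s-L,s}$ can be non-zero only if $x_k$ influences $i$. In that case, every parameter that influences $k$ also influences $i$, so row $k$ of $J_{s-L}$ has at most $C_i$ entries that can be non-zero. The checkpoint therefore costs $O(\sum_inC_i)=O(nM)$.

In round $s+1$, the binary expansion of $s$ divides the interval since the last checkpoint into at most $\log_2L$ stored blocks. The machine pulls $\partial_xY$ back through these blocks and multiplies by the checkpoint. This gives $g_{s+1}$ at cost $O(C+M\log2n)$.

In $t$ rounds, at most $t/2^j$ blocks of length $2^j$ are computed. Each of the $1+\log_2L$ lengths thus contributes $O(tM)$. The checkpoints contribute $O((t/L)\,nM)=O(tM)$. ∎

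### 6.3 Optimality for each dataflow graph

A step program $P$ has *no bottleneck* if it contains $n$ vertex-disjoint paths from $\{x_1,\dots,x_n\}$ to $\{o_1,\dots,o_n\}$.

Define $P^\sharp$ as follows. Keep the state variables of $P$, the calls that influence some state variable, and the edges between these nodes. Reinterpret each call $v$ as
$$v=\sum_{v'\to v}\alpha_{v'v}\,v'+\gamma_v\theta_v,$$
where $\theta_v$ is a parameter and $\alpha,\gamma$ are inputs. The output is $c\cdot x$, where $c$ is a further input. Then $P^\sharp$ has the same $M$ as $P$, and it has size $O(M)$.

**Theorem 6.3.** *If $P$ has no bottleneck, then $P^\sharp$ has $\delta_t\ge M$ for all sufficiently large $t$. Hence the optimal amortised cost of a causal machine for $P^\sharp$ lies between $M$ and $O(M\log2n)$.*

*Proof.* A step of $P^\sharp$ has the form $x\mapsto A(\alpha)x+\sum_v\gamma_v\theta_v\,b_v(\alpha)$, where the entries of $A$ and $b_v$ are sums of weights of paths. Column $v$ of $J_t$ is
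$$\sum_{s\le t}\gamma_{v,s}\,A(\alpha_t)\cdots A(\alpha_{s+1})\,b_v(\alpha_s).$$
Let $Z_v(\alpha_1,\dots,\alpha_t)\subseteq\mathbb R^{R(v)}$ be the span of the $t$ vectors multiplying the $\gamma_{v,s}$.

Call $\alpha$ *good* if $A(\alpha)$ is invertible. Putting weight $1$ on the disjoint paths and $0$ elsewhere makes $A(\alpha)$ a permutation matrix. So good weights are dense.

Fix $v$, and choose a sequence of good weights for which $Z=Z_v$ has maximal dimension. Appending a good $\alpha$ replaces $Z$ by $A(\alpha)Z+\mathbb Rb_v(\alpha)$, which equals $A(\alpha)Z$ by maximality. By induction, $Z$ contains
$$A(\alpha'_1)^{-1}\cdots A(\alpha'_k)^{-1}\,b_v(\alpha'_k)$$
for all $k\ge1$ and all good $\alpha'_1,\dots,\alpha'_k$.

Let $Z'\subseteq Z$ be the span of these vectors. For good $\alpha$, it is stable under $A(\alpha)^{-1}$. It is therefore stable under $A(\alpha)$, and so contains $b_v(\alpha)$. By density, these last two properties hold for all $\alpha$.

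If $i\in R(v)$, put weight $1$ on a path from $v$ to $o_i$ in the unrolled graph and $0$ elsewhere. This expresses $e_i$ as $A(\alpha'_k)\cdots A(\alpha'_2)\,b_v(\alpha'_1)$, so $e_i\in Z'$. Thus $Z=\mathbb R^{R(v)}$.

Appending good weights preserves the dimension of $Z$. By (F1), for large $t$, almost every weight sequence therefore has $\dim Z_v=|R(v)|$ for all $v$ at once. For such a sequence, the linear map $\gamma\mapsto J_t$ has rank $M$. Since $g_{t+1}=c_{t+1}J_t$, we get $\delta_t\ge M$. Theorems 4.2 and 6.2 finish the proof. ∎

## 7. Examples: recurrent networks

### 7.1 Dense networks

Let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial, with $\sigma(0)=0\ne\sigma'(0)$. An example is $\tanh$. For $n\ge2$ and scalar inputs $u_t$, consider
$$x_0=0,\qquad x_t=\sigma(Wx_{t-1}+\beta u_t),\qquad y_t=\eta\cdot x_t,$$
where $\sigma$ acts coordinatewise and $\beta,\eta\in\mathbb R^n$. We differentiate with respect to $W\in\mathbb R^{n\times n}$.

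Let $\Lambda_t$ be the diagonal matrix with entries $\sigma'(Wx_{t-1}+\beta u_t)$. In step $t$, we have $A=\Lambda_tW$, and $B$ sends a parameter direction $V$ to $\Lambda_tVx_{t-1}$.

**Theorem 7.1** (Dense networks).

1. *For almost all $(W,\beta,\eta)$, every machine that computes the gradients with delay $d$ almost surely spends at least $n^3-n^2$ in any $d$ consecutive rounds after round $n^3$.*
2. *For all weights, there is a causal machine of cost $O(n^3)$ per round. For $d\le n$, there is a machine with delay $d$ and amortised cost $O(n\,\mathrm{MM}(d,n)/d)$.*

*The latter cost is $n^{3+o(1)}/d$ for $d\le n^{0.31}$, and $O(n^{2.38})$ for $d=n$.*

*Proof of 1.* Rescaling $W$, $\beta$ and the argument of $\sigma$, we may assume
$$\sigma(z)=z+c\,z^{e+1}+\cdots,\qquad c\ne0,\quad e\ge1.$$

*One special network.* Let $We_k=e_{k+1}$, with indices modulo $n$, and let $\beta=e_1$. Then $(0,0)$ is a regular rest point. The idle loop has $a_w=W$ and $b_w=0$.

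Let $s_k(z)$ be the $k$-th iterate of $\sigma$. The word $(z,0,\dots,0,-s_n(z))$ of length $n+1$ is a loop, whose state at time $k$ is $s_k(z)e_k$ for $1\le k\le n$. We call it the *pulse*. Along it, $\Lambda_k$ differs from the identity only in entry $k$, and $\Lambda_{n+1}=I$. Tangent vectors shift by one place in each step, and only the coordinate travelling with the pulse is rescaled. So the pulse has linear part
$$a=W+(\kappa-1)\,e_1e_n^{\mathsf T},\qquad\kappa=s_n'(z).$$

Since $s_n(z)=z+nc\,z^{e+1}+\cdots$, we have $\kappa\ne1$ for small $z\ne0$. The span of the $a_w$ of the $\varepsilon$-loops is thus an algebra containing $W$ and $e_1e_n^{\mathsf T}$. It contains every matrix unit, so the rest point is irreducible.

Let $V$ be inessential, with witness $\xi$. The idle loop gives $W\xi=\xi$. For the pulse $[a|b]$, we then get $bV=\xi-a\xi\in\mathbb Re_1$.

In step $k+1$, the entry $V_{k+j,k}$ injects $V_{k+j,k}\,s_k(z)$ into coordinate $k+j$. If $j\not\equiv1$, this contribution never meets the pulse, and it ends in coordinate $j$. If $j\equiv1$, it ends in coordinate $1$. Hence, for all small $z$,
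$$\sum_{k=1}^nV_{k+j,k}\,s_k(z)=0\qquad(j\not\equiv1).\tag{7}$$

The germs $s_1,\dots,s_n$ are linearly independent. To see this, put $\Delta\phi=\phi\circ\sigma-\phi$. If $\phi$ vanishes to order exactly $i\ge1$, then $\Delta\phi$ vanishes to order exactly $i+e$. So $s_1,\Delta s_1,\dots,\Delta^{n-1}s_1$ are independent, and they lie in the span of $s_1,\dots,s_n$.

By (7), only the $n$ entries $V_{k+1,k}$ can be non-zero. Thus $q\ge n^2-n$. Proposition 5.6 and Corollary 5.8 give $\rho_t\ge n^3-n^2+n$ for some $t$.

*Almost all networks.* A minor witnessing this rank is analytic in $(W,\beta,h)$. By (F1), the same rank is attained for almost all $(W,\beta)$. Lemma 4.6 then gives $\rho_t\ge n^3-n^2+n$ for every $t\ge n^3$.

It remains to check that the state $0$ has full readout. There,
$$\partial_xY=\big(\eta_1\sigma'(\beta_1u),\dots,\eta_n\sigma'(\beta_nu)\big)\,W.$$
Choose exponents $k_1<\dots<k_n$ at which $\sigma'$ has non-zero Taylor coefficients. The determinant of $(\beta_i^{k_j})$ is a non-zero polynomial in $\beta$. Where it does not vanish, the functions $u\mapsto\sigma'(\beta_iu)$ are linearly independent. If in addition $W$ is invertible and all $\eta_i\ne0$, the readout is full. The zero history leads to the state $0$, so Lemma 4.5 and Theorem 4.2 give the claim.

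*Proof of 2.* The first statement is Theorem 6.1 with $C=O(n^2)$.

For the second, keep checkpoints $J_{jn}$. We claim that $d$ covectors can be pulled back together, through at most $2n$ steps and a checkpoint, at cost $O(n\,\mathrm{MM}(d,n))$. Arrange the covectors at time $s$ as the rows of a matrix $Z_s$, keeping a row zero until the time at which its covector enters. There are three tasks.

- Each backward step $Z_s\mapsto Z_s\Lambda_sW$ costs $O(\mathrm{MM}(d,n))$.
- For each $i$, the contributions $\sum_s(Z_s\Lambda_s)_{ri}\,x_{s-1,j}$ to the derivatives in $W_{ij}$, for all rows $r$ and all $j$, form one matrix product of shape at most $d\times2n$ by $2n\times n$.
- Multiplication by the $n\times n^2$ checkpoint splits into $n$ products of shape $d\times n$ by $n\times n$.

This proves the claim. The machine uses one such batch every $d$ rounds for the gradients, and $\lceil n/d\rceil$ batches of unit covectors every $n$ rounds for the next checkpoint. This gives the amortised cost, and (F4) gives the stated values. ∎

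### 7.2 Sparse and stacked networks

Our second example uses the non-resonant case, and it need not be irreducible.

Take a directed graph on $n$ units that contains all self-loops. Let $W$ have a parameter $W_{ij}$ for each edge $j\to i$, and zeros elsewhere. With inputs $(u_t,c_t)\in\mathbb R^n\times\mathbb R^n$, consider
$$x_0=0,\qquad x_t=\tanh(Wx_{t-1}+u_t),\qquad y_t=c_t\cdot x_{t-1}.$$
Let $R(i)$ be the set of units reachable from $i$, and put $M_0=\sum_{j\to i}|R(i)|$.

**Corollary 7.2.** *For every such graph and almost all $W$, the optimal amortised cost of a causal machine lies between $M_0$ and $O(M_0\log2n)$.*

*Proof.* The obvious step program has $C,M=O(M_0)$, so Theorem 6.2 gives the upper bound.

The expression $\det W\cdot\prod_{i,j,k}(\mu_i\mu_j-\mu_k)$ is symmetric in the eigenvalues of $W$, so it is a polynomial in $W$. It is non-zero at $W=\frac12I$. For almost all $W$, the origin is therefore a non-resonant regular rest point with full readout, and all edge weights are non-zero.

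Let $J'+N'$ be preserved by all small loops. The idle loop has linear part $W$. The two-step loop through a small state $x$ has
$$a=W\,\mathrm{diag}(1-x_i^2)\,W,\qquad b:V\mapsto Vx.$$
So $N'$ is stable under $W$ and under all coordinate projections. Comparing the loops through $x$ and $-x$ shows that $N'$ contains $V\mapsto Vx$. Projecting, it contains $V\mapsto V_{ij}e_i$ for every edge $j\to i$. Applying $W$ and projections along a path, it contains $V\mapsto V_{ij}e_l$ for every $l\in R(i)$. Hence $D\ge M_0$, and Theorem 5.7 applies. ∎

For instance, take three layers of $k$ units, with self-loops as the only recurrence and all edges from each layer to the next. A step costs $O(k^2)$, but $M_0\ge k^3$. A single such layer has constant overhead, while the stack has overhead $\Omega(k)$ under every exact causal algorithm.

## 8. Practical considerations

### 8.1 Approximate linear backpropagators

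One might hope that our bounds depend entirely on exactness. For backpropagators that are linear programs, as in CHAD, the bound for the delay line survives approximation up to a logarithm.

A *linear backpropagator of size $s$* takes a cotangent $c\in\mathbb R^n$, performs $s$ instructions $v=\alpha v'+\alpha'v''$ with arbitrary real coefficients, and returns $p$ of its values. It computes $c\mapsto cL$ for some $L\in\mathbb R^{n\times p}$. We use the Frobenius inner product, so that $\langle L,J\rangle$ is the expectation of $\langle cL,cJ\rangle$ for standard Gaussian $c$.

**Theorem 8.1.** *There is an absolute constant $c_0$ with the following property. Run Example 4.3 with $n,p\ge2$ on independent standard Gaussian inputs, and let $t\ge n$ and $s\ge n+p$. With probability at least $1-e^{-s}-e^{-np/16}$, every linear backpropagator $L$ of size $s$ satisfies*
$$\langle L,J_t\rangle^2\le c_0\,\frac{s\log(np)}{np}\,\|L\|^2\,\|J_t\|^2 .$$

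*Proof.* By the Cauchy–Schwarz inequality, we may assume $2s\le np$ and $L\ne0$. Round each entry of $L/\|L\|$ towards zero to a multiple of $1/(np)$. The result $\hat L$ has norm at most $1$ and lies within $(np)^{-1/2}$ of $L/\|L\|$.

There are at most $(2s)^{3s}$ wirings. For each of them, the entries of $L$ are polynomials of degree at most $s$ in the $2s$ coefficients. The matrix $\hat L$ is determined by the signs of the $np(np+1)$ polynomials
$$L_{ij},\qquad L_{ij}^2-\Big(\frac{k}{np}\Big)^2\|L\|^2\quad(1\le k\le np).$$
By (F5), at most $\exp(c_1s\log(np))$ matrices $\hat L$ occur in total, for an absolute constant $c_1$.

The entries of $J_t$ are independent standard Gaussians. Put $\tau^2=2c_1s\log(np)+2s$. By a union bound, all $|\langle\hat L,J_t\rangle|$ are at most $\tau$, except with probability $e^{-s}$. By the chi-squared tail bound, $\|J_t\|^2\ge np/2$, except with probability $e^{-np/16}$. Outside these events,
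$$\frac{|\langle L,J_t\rangle|}{\|L\|}\le\tau+\frac{\|J_t\|}{\sqrt{np}}\le\frac{\sqrt2\,\tau+1}{\sqrt{np}}\,\|J_t\|,$$
which proves the claim. ∎

The bound holds for all $L$ simultaneously. So the backpropagator may be chosen from the history by any computation, including a randomised or discontinuous one. Constant correlation with the true gradient still requires size $\Omega(np/\log(np))$.

### 8.2 What the results do not cover

The lower bounds concern the delivery of every gradient with bounded delay. They say nothing about a single gradient computed at the end of a run, which remains cheap. They also do not apply to machines working with finite precision, and Theorem 8.1 concerns only the delay line.

Three gaps remain. The threshold $t_0$ in Theorem 5.7 is not explicit in general. We do not know whether the logarithm in Theorem 6.2 is necessary. Finally, when $C$ is much larger than $n+p$, our lower bounds need not match our upper bounds.

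## 9. Related work

CHAD for coinductive types is due to Lucatelli Nunes and Vákár (2023). Their description of the transposed derivative of an unfold as a fold prompted our question. Smeding and Vákár (2024) analyse the cost of CHAD on terminating programs, and Lucatelli Nunes, Plotkin and Vákár (2025) extend its correctness to iteration. Sprunger and Katsumata (2019) give a categorical account of derivatives of causal stream functions.

RTRL (Williams and Zipser 1989) evaluates (1) directly, at cost $O(n^4)$ for a dense network. Methods of cost $O(n^3)$ are due to Schmidhuber (1992), Sun, Chen and Lee (1992), and Williams and Zipser (1995). Theorem 7.1 shows that this order is optimal. Elementwise recurrences have cheap exact gradients (Mozer 1989). Irie, Gopalakrishnan and Schmidhuber (2024) and Elsayed, Pham and Mahmood (2026) observe that RTRL loses this advantage when layers are stacked. For the networks of §7.2, we show that every exact causal algorithm does.

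Tallec and Ollivier (2018), Benzing et al. (2019) and Menick et al. (2020) study approximations to RTRL. Benzing et al. prove optimality within a particular class of them. Menick et al. also analyse exact RTRL on sparse networks. The dyadic schedule in Theorem 6.2 is the logarithmic method of Bentley and Saxe (1980), which we combine with reverse passes restricted to the nodes influencing one state variable.

Counting dimensions to bound computation with free preprocessing goes back to Motzkin and Belaga, and to Winograd (1970); see Bürgisser, Clausen and Shokrollahi (1997, Chapter 5). Frandsen, Hansen and Miltersen (2001) apply the method to dynamic algebraic problems. Theorem 4.2 is a measure-theoretic form of it, and Example 4.3 is essentially the classical bound for matrix–vector products. The dimension of a family of Jacobians also appears in AD under the name *scarcity* (Griewank and Walther 2008). Theorem 8.1 uses a standard sign-pattern count. What we add is §5 and Theorem 6.3, which bound the relevant dimension for given programs and dataflow graphs, together with the matching algorithms.

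The maximal-rank argument of Lemma 5.4 comes from geometric control theory (Sussmann and Jurdjevic 1972; Jakubczyk and Sontag 1990). Our non-resonance condition is the quadratic case of Poincaré's. In the irreducible case of Proposition 5.6, vanishing cohomology forces a group of translations to be as large as linear relations permit. This pattern is familiar from Kummer theory (Ribet 1979) and differential Galois theory (Berman and Singer 1999).
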